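\documentclass[11pt]{article}
\usepackage{palatino,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\step}[2]{\medskip\noindent\textbf{(#1) \underline{#2}}\par\noindent}

\title{\bf Lower Bounds for Precision Matrix Estimation by the Horseshoe-like ECM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphical horseshoe-like penalty equals $-\infty$ at zero, so its point estimate is in effect defined by an ECM algorithm and a starting value. Existing theory provides a local maximizer with squared Frobenius error of order $(p+s)\log p/n$, for $p$ variables, $s$ edges and $n$ observations. We ask whether the algorithm attains this rate. Let $p=n^b$ with $b<1/2$, let the global scale be at most one, and start from the identity plus independent continuous noise of size $n^{-1/2}$, up to logarithmic factors. We construct a precision matrix with at most $p$ edges and condition number tending to one on which every iterate has squared error $p^{1-o(1)}$, with probability tending to one. The algorithm deletes edges of size $n^{-o(1)}$ and is inconsistent, although the inverse sample covariance matrix is consistent. Averaging polylogarithmically many such runs does not help. In the same regime, every data-independent start within $0.01$ of the identity in maximum row sum norm has, in the worst case, squared error at least of order $p^2/(n\log^4 n)$ with probability at least $1/3$. In contrast, from a thresholded graphical lasso start every iterate attains the rate $(p+s)\log p/n$, for all $b<1$, whenever this rate tends to zero.
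\end{abstract}
\noindent{\it Keywords:} graphical models; inconsistency; initialization; non-convex optimization; sparsity.

\section{Introduction}

A shrinkage prior can be used in two ways: one may sample from the posterior, or treat the negative log-density as a penalty and optimize. \citet{sagar21} develop both uses of the horseshoe-like prior \citep{bhadra21} for a sparse Gaussian precision matrix. Their point estimate is computed by an expectation conditional maximization (ECM) algorithm, which is run from random starting values and averaged over the runs. Their Theorem~4.9 gives the rate $\epsilon_n=\{(p+s)\log p/n\}^{1/2}$ in the Frobenius norm for the maximum a posteriori estimate. Its proof locates \emph{some} local maximizer near the truth and does not involve the algorithm.

This paper studies how far that theorem can be strengthened into a guarantee for the computed estimate. We allow any global scale $a\in(0,1]$ and prove three results.
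\begin{enumerate}
\item Let $p=n^b$ with $b<1/2$. Random starts on the scale $n^{-1/2}$ around the identity can give squared error $p^{1-o(1)}$, where $\epsilon_n^2$ is of order $p\log p/n$ (Theorem~\ref{thm:main}). The constant estimate $\bI_p$ has squared error $O(p)$, so in the worst case the data improve on it by no power of $n$.
\item In the same regime, no data-independent start in a fixed small neighborhood of the identity improves on the unpenalized squared error $p^2/n$ by more than logarithmic factors, in the worst case (Theorem~\ref{thm:any}).
\item For every $b<1$, if $\epsilon_n\to0$, a sparse start that already has the rate $\epsilon_n$ keeps it through all iterations (Theorem~\ref{thm:warm}).
\end{enumerate}
Both lower bounds come from lost true edges. In the first, these edges are $n^{1/2-o(1)}$ standard errors away from zero.

\subsection{Earlier Work and the Place of the Present Results}

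The graphical lasso attains the rate $\epsilon_n$ \citep{rothman08}. For non-convex penalties of bounded slope and curvature, \citet{loh15} show that all stationary points in a suitable constraint set are accurate, and \citet{fan14} obtain the oracle estimate by local linear approximation from a good initial estimate. The horseshoe-like penalty has unbounded slope at zero and is outside both theories. \citet{sagar23} treat the penalty of the graphical horseshoe \citep{li19}. They also average over random starts, and their rate theorem follows the existence argument described above.

The ECM algorithm belongs to the family of iteratively reweighted ridge methods, which includes those of \citet{gorodnitsky97}, \citet{figueiredo03}, \citet{frommlet16} and \citet{dai18}. Zero is well known to be absorbing for such methods \citep{fan01,hunter05}. The quadratic convergence of small coordinates to zero, which we use, goes back at least to \citet{gorodnitsky97}. These facts alone do not cause a statistical failure, since a random start has no zero entries and a strong signal ordinarily pulls its coordinate away from zero at once.

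The closest lower bound that we know is due to \citet{zhang17}. They construct regression designs on which separable penalties have poor local minima, reached by randomly started local descent. Those designs are ill-conditioned and defeat the lasso as well. In our main example the condition number tends to one, and both the graphical lasso and the unpenalized estimate are consistent. From lower bounds in convex optimization \citep{nesterov04} we borrow the idea of a chain along which information advances one step per iteration. There the chain only slows convergence. Here a delay of $\log_2\log_2 n$ iterations makes the error permanent.

\section{Formulation of the Model and the Penalty}

Notation is collected in Supplementary Section~\ref{sec:notation}. Let $\bm X_1,\dots,\bm X_n$ be independent $\mathcal N_p(\bm 0,\Sig_0)$ vectors, and put $\Om_0=\Sig_0^{-1}$ and $\bS=n^{-1}\sum_i\bm X_i\bm X_i^\top$. For fixed $\varepsilon_0>1$, the class $\mathcal U(\varepsilon_0,s)$ consists of the symmetric matrices with eigenvalues in $[\varepsilon_0^{-1},\varepsilon_0]$ and at most $s$ non-zero entries above the diagonal. The objective of \citet{sagar21} is $\ell(\Om)-\sum_{i<j}\pen_a(\omega_{ij})$, where
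\[
\ell(\Om)=\frac n2\{\log\det\Om-\tr(\bS\Om)\},\qquad \pen_a(\omega)=-\log\log(1+a/\omega^2).
\]
Because $\pen_a(0)=-\infty$, the objective is $+\infty$ at every positive definite matrix with a zero entry. Global maximization therefore does not single out an estimate, and we study the output of the algorithm directly.

\section{Estimation Procedure}

\subsection{The ECM Algorithm}

We restate Algorithm~1 of \citet{sagar21}, which combines the scheme of \citet{meng93} with the column updates of \citet{wang14}. Iteration $t$, which we call a \emph{sweep}, maps $\Om^{(t-1)}$ to $\Om^{(t)}$.

\medskip\noindent\textbf{E Step:} Put $\kappa_{ij}=\kappa(\omega^{(t-1)}_{ij})$, where $\kappa(0)=0$ and
\[
\kappa(\omega)=\frac{n\omega}{\pen_a'(\omega)}=\frac{n\omega^2}{2}\Big(1+\frac{\omega^2}{a}\Big)\log\Big(1+\frac a{\omega^2}\Big).
\]

\noindent\textbf{CM Steps:} For $k=1,\dots,p$ in turn, maximize $\ell(\Om)-\sum_{i<j}n\omega_{ij}^2/(2\kappa_{ij})$ over the $k$th row and column. An entry with $\kappa_{ij}=0$ is held at zero. With $\bm v=\bS_{-k,k}$, the new column $\bm\beta=\Om_{-k,k}$ and the new diagonal entry are determined by
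\begin{equation}\label{eq:cm}
s_{kk}\Om_{-k,-k}^{-1}\bm\beta+\bm y=-\bm v,\qquad \beta_i=\kappa_{ik}y_i,\qquad
\omega_{kk}=s_{kk}^{-1}+\bm\beta^\top\Om_{-k,-k}^{-1}\bm\beta .
\end{equation}

By block inversion, $y_i=(\Om^{-1}-\bS)_{ik}$ just after the update, and we call $\bm y$ the \emph{residual}. For $i<k$, the entry $\omega^{(t)}_{ik}$ is the one set by column $k$. Writing $\bm E=\Om_{-k,-k}-\bI$ and $\bm g=s_{kk}\bm\beta+\bm y$ removes the inverse from \eqref{eq:cm}:
\begin{equation}\label{eq:g}
\begin{gathered}
\bm g=-\bm v-\bm E(\bm v+\bm y),\qquad \omega_{kk}=\{1-\bm\beta^\top(\bm v+\bm y)\}/s_{kk},\\
\beta_i=q_{ik}g_i/s_{kk},\qquad y_i=(1-q_{ik})g_i,\qquad q_{ik}=\frac{s_{kk}\kappa_{ik}}{1+s_{kk}\kappa_{ik}}.
\end{gathered}
\end{equation}

\subsection{The Role of the Starting Value}\label{sec:scalar}

The following calculation motivates our assumptions and is not used in the proofs; compare the orthogonal case in \citet{frommlet16}. Take $\bm E=\bm 0$, $s_{kk}=1$ and $a\to0$ in \eqref{eq:g}. Then $x=n^{1/2}|\omega_{ik}|$ evolves by $x\mapsto zx^2/(x^2+2)$, where $z=n^{1/2}|s_{ik}|$. From $x=\delta\le\sqrt2$, the entry has a non-zero limit exactly when $z\ge\delta+2/\delta$. From any larger start the threshold is $2\sqrt2$, which lets through a fixed fraction of the null entries. Thus the start acts as the tuning parameter. The usual threshold of order $(\log p)^{1/2}$ corresponds to starting entries of order $(n\log p)^{-1/2}$.

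\section{Theoretical Properties}

\subsection{Lower Bounds for Data-Independent Starts}

Throughout, the global scale $a\in(0,1]$ is non-random and may depend on $n$ in any way. We use one condition on the dimension and two alternative conditions on the start.

\begin{assumption}\label{as:dim}
The dimension is $p=n^b$ for a fixed $b\in(0,1/2)$.
\end{assumption}

\begin{assumption}\label{as:random}
The start is $\Om^{(0)}=\bI+\delta_nn^{-1/2}\bm W$, where $|\log\delta_n|\le(\log n)^{1/3}$. The matrix $\bm W$ is symmetric, has zero diagonal and is independent of the data. Its entries above the diagonal are independent draws from a fixed bounded density on $[-1,1]$.
\end{assumption}

\begin{assumption}\label{as:any}
The start is symmetric and independent of the data, and $\|\Om^{(0)}-\bI\|_{(1,1)}\le0.01$.
\end{assumption}

The range of $a$ contains the values used in both the theory and the experiments of \citet{sagar21}. Assumption~\ref{as:dim} covers the lower half of their range $b\in(0,1)$. In this half no regularization is needed for consistency, because $\|\bS^{-1}-\Om_0\|_2^2=O_P(p^2/n)$. Assumption~\ref{as:random} allows $\delta_n$ to be any fixed power of $\log n$, and so includes the scale found in Section~\ref{sec:scalar}. Assumption~\ref{as:any} is weaker: it permits deterministic starts, dependent entries and entries of unequal sizes. The main result is proved in Appendix~\ref{app:main}.

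\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:dim} holds. There are a constant $C$ and matrices $\Om_0\in\mathcal U(\varepsilon_0,p)$, with $\|\Om_0-\bI\|_{(1,1)}\to0$, that have the following property. Put
\[
\lambda_n=\exp\{-C(\log n)^{1/2}\log\log n\}=n^{-o(1)}.
\]
Make $M\le(\log n)^K$ runs of the algorithm, with $K$ fixed. Each run has its own $a\in(0,1]$ and its own start satisfying Assumption~\ref{as:random}. Then, with probability tending to one:
\begin{enumerate}
\item[(a)] There are at least $p\lambda_n$ pairs $i<j$ with $\omega_{0,ij}\ge\lambda_n$ such that, in every run, $\sup_{t\ge1}|\omega^{(t)}_{ij}|\le n^{-1/2}$ and $\omega_{ij}^{(t)}\to0$ as $t\to\infty$.
\item[(b)] Every $\hat\Om$ in the closed convex hull of the iterates $\Om^{(t)}$, $t\ge1$, of all the runs satisfies
\[
p\lambda_n^3\le\|\hat\Om-\Om_0\|_2^2\le p .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
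Theorem~\ref{thm:main} remains true if $\pen_a$ is replaced by the negative log-density of the horseshoe prior \citep{carvalho10} with scale $a^{1/2}\le1$. For $M=1$ it also remains true if each sweep visits the columns in an independent, uniformly random order.
\end{corollary}

The corollary is proved in Supplementary Section~\ref{sec:cor}. Part (b) of the theorem covers any stopping rule, any average of the runs and any data-driven choice among them. In the proof all iterates stay within $o(1)$ of $\bI$ in spectral norm, so a constraint on the eigenvalues would be inactive.

The example consists of short chains in which neighbors are correlated and the two ends are uncorrelated. The ends are joined by an edge of $\Om_0$, whose size is of the order of the product of the correlations along the chain. We number each chain from its ends toward its middle. Evidence that the two halves are connected then starts at the middle and moves outward by one node per sweep. Meanwhile the entry joining the ends sees only noise, and its rescaled size is squared in every sweep. When the evidence arrives, the entry is too small to recover.

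The difficulty is that a penalized column update is not local: it can carry information along the whole chain in one step. The proof shows that the entries through which this could happen are large, and therefore nearly unpenalized, before they are needed. The randomness of the start is used only to exclude cancellations among these entries.

A delay of one sweep needs no such argument. It gives a smaller bound for a much larger class of starts, proved in Appendix~\ref{app:any}.

\begin{theorem}\label{thm:any}
Suppose that Assumptions~\ref{as:dim} and~\ref{as:any} hold. There is a constant $c>0$ such that, for all large $n$, every $a\in(0,1]$ and every distribution of the start, some $\Om_0\in\mathcal U(\varepsilon_0,p)$ with maximum degree at most three satisfies
\[
\mathbb P_0\Big(\inf_{t\ge1}\|\Om^{(t)}-\Om_0\|_2^2\ge\frac{c\,p^2}{n\log^4n}\Big)\ge\frac13 .
\]
\end{theorem}

For $s=p$, this bound exceeds $\epsilon_n^2$ by a factor of order $p/\log^5n$. Hence no start of this kind makes the error $O_P(\epsilon_n)$ uniformly over the class.

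\subsection{An Upper Bound for Sparse Data-Driven Starts}

The next result, proved in Appendix~\ref{app:warm}, shows that the algorithm does attain the rate when the start is suitably chosen from the data. It requires no lower bound on the sizes of the edges.

\begin{theorem}\label{thm:warm}
Let $p=n^b$ with $b\in(0,1)$, $\epsilon_n\to0$, $a\in(0,1]$ and $\Om_0\in\mathcal U(\varepsilon_0,s)$. Suppose that, for a constant $K$ and with probability tending to one, the symmetric start has at most $K(p+s)$ non-zero entries and $\|\Om^{(0)}-\Om_0\|_2\le K\epsilon_n$. Then, for a constant $C=C(K,b,\varepsilon_0)$,
\[
\mathbb P_0\Big(\sup_{t\ge0}\|\Om^{(t)}-\Om_0\|_2\le C\epsilon_n\Big)\to1 .
\]
\end{theorem}

Such a start is available. With an off-diagonal penalty that is a large constant multiple of $(\log p/n)^{1/2}$, the graphical lasso is within a constant multiple of $\epsilon_n$ of $\Om_0$ with probability tending to one \citep[Theorem~1 and its proof]{rothman08}. Set to zero its off-diagonal entries that are below $(\log p/n)^{1/2}$ in absolute value. This leaves $O(p+s)$ non-zero entries and adds at most $(2s\log p/n)^{1/2}$ to the error.

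\section{Concluding Remarks}

For the horseshoe-like penalty, a rate theorem for the point estimate has to specify the start. When $p=n^b$ with $b<1/2$, random starts on the sampling scale can be inconsistent on a nearly diagonal model, while a thresholded graphical lasso start gives the rate $\epsilon_n$.

Our lower bounds are asymptotic, and the constants in Theorem~\ref{thm:main} say nothing about moderate sample sizes. They concern one pass over the columns per E step, as in the published algorithm. They do not address the full posterior, an exact M step, starts far from the identity, or $b\ge1/2$. We also do not know whether some start satisfying Assumption~\ref{as:any} attains the order of Theorem~\ref{thm:any}.

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

The proofs use the three lemmas of Supplementary Section~\ref{sec:aux}, and the quantities
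\[
\zeta=(4n\log n)^{-1},\qquad \nu=C_0(\log n/n)^{1/2},
\]
with $C_0$ from Lemma~\ref{lem:noise}. All inequalities are asserted for large $n$, uniformly in $a$ and $\delta_n$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put
\begin{gather*}
T=\lceil\log_2\log_2n\rceil,\qquad m=2T+2,\qquad G=\lfloor p/m^2\rfloor,\qquad \tau=\zeta^{1/2}/2,\\
\rho=\exp\{-(\log n)^{1/2}\},\qquad \alpha=\exp\{-(\log n)^{2/5}\},\qquad \eta=(n\rho)^{-1/2}.
\end{gather*}
For fixed $C$, both $C^{m^2}$ and $\alpha^{-m}$ are $\rho^{-o(1)}$. Also $\rho^m=n^{-o(1)}$ and $\eta=n^{-1/2+o(1)}$. By Assumptions~\ref{as:dim} and~\ref{as:random},
\begin{equation}\label{eq:orders}
\nu+\tau+\delta_nn^{-1/2}=o(\eta),\qquad p\eta=o(1),\qquad p\eta^2+m\rho\eta=o(\tau).
\end{equation}

\step{i}{The true matrix.}
On the nodes $1,\dots,m$ consider the path
\[
1,\ 3,\ 5,\ \dots,\ m-1,\ m,\ m-2,\ \dots,\ 4,\ 2,
\]
and let $d(i,k)$ denote distance along it. Call a pair \emph{mixed} if its labels have opposite parity, and call $\{1,2\}$ the \emph{target}. Define an $m\times m$ covariance block with unit diagonal. Its entries are $-\rho$ on the edges of the path, $0$ on the target, $\eta$ on all other mixed pairs, and $0$ elsewhere. Let $\Sig_0$ be block diagonal, with $G$ such blocks followed by an identity block. Within each block we use the labels $1,\dots,m$.

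Then $\Om_0$ has at most $p$ edges and $\|\Om_0-\bI\|_{(1,1)}\to0$. If $\eta$ were zero, all terms of the series $\Om_0=\sum_{j\ge0}(\bI-\Sig_0)^j$ would be entrywise non-negative. The entries $\eta$ change each entry of the inverse by at most $4m\eta$. Hence, in every block,
\begin{equation}\label{eq:true}
\omega_{0,12}\ge\rho^{m-1}-4m\eta\ge\rho^m.
\end{equation}

From now on we work on the event $\|\bS-\Sig_0\|_\infty\le\nu$. Let $\bm P$ be the adjacency matrix of the $G$ paths, and apply Lemma~\ref{lem:major} with $\bH=\rho\bm P+2\eta\bJ$. Telescoping gives the entrywise bound
\[
\bH^j\le\rho^j\bm P^j+2\eta j\|\bH\|_{(1,1)}^{j-1}\bJ .
\]
Moreover $(\bm P^j)_{ik}\le2^j$, and this entry vanishes for $j<d(i,k)$. So the matrix $\bB$ of that lemma satisfies
\begin{equation}\label{eq:B}
B_{ik}\le(32\rho)^{d(i,k)}\ \text{ for $i\ne k$ in one block},\qquad B_{ii}\le(32\rho)^2,\qquad B_{ik}\le5\eta\ \text{ otherwise}.
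\end{equation}
In every update of every run, $|\Om-\bI|\le\bB$ and $|\bm v|+|\bm g|\le\bB_{-k,k}$. In particular $|y_i|\le|g_i|\le1$. In steps (ii)--(iv) we fix one run and one block. Updates of columns outside the block leave its entries unchanged.

\step{ii}{A recursion for the leading coefficients.}
For $i\ne k$ in the block put $c_{ik}=\omega_{ik}\rho^{-d(i,k)}$, and put $c_{ii}=1$. In an update of column $k$ put $\gamma_i=g_i\rho^{-d(i,k)}$. By \eqref{eq:B}, all these numbers are at most $32^m$ in absolute value. Let $k'$ be the neighbor of $k$ in the direction of $i$, and let $(i,k)$ be the set of nodes strictly between them on the path.

By \eqref{eq:g}, $g_i=-v_i-\sum_{l\ne k}E_{il}(v_l+y_l)$. The terms with $l$ outside the block total at most $25p\eta^2$ in absolute value. A term with $l$ in the block but not in $(i,k)$, including $l=i$, is at most $B_{il}B_{lk}\le(32\rho)^{d(i,k)+2}$. In what remains, $v_l$ is within $2\eta$ of $-\rho$ if $l=k'$, and within $2\eta$ of zero otherwise. Finally, $s_{kk}=1+O(\nu)$ and $q_{ik}=\bar q_{ik}+O(\nu)$, where $\bar q_{ik}=\kappa_{ik}/(1+\kappa_{ik})$. Dividing by $\rho^{d(i,k)}$ gives
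\begin{equation}\label{eq:lead}
\gamma_i=c_{ik'}-\sum_{l\in(i,k)}c_{il}(1-\bar q_{lk})\gamma_l+o(\rho),\qquad
c_{ik}^{\rm new}=\bar q_{ik}\gamma_i+o(\rho).
\end{equation}

\step{iii}{Absence of cancellation in the first sweep.}
Run \eqref{eq:lead} for $k=1,\dots,m$ without the error terms, starting from $c_{ik}=0$ for $i\neq k$, and denote the results by $\bar c$ and $\bar\gamma$. These depend only on the variables $\bar q_{ik}$ of the first sweep, which are independent. The actual initial coefficients are $o(\rho)$, and the recursion for a pair involves only pairs at smaller distance. So by induction on $d$, the error at distance $d$ is at most $(mC^m)^d\rho$. Thus
\begin{equation}\label{eq:err}
|c_{ik}-\bar c_{ik}|\le\rho^{0.9}\quad\text{throughout the first sweep.}
\end{equation}

Regard $\bar q_{ik}$ as a function of $x=|W_{ik}|\in(0,1]$. Lemma~\ref{lem:kappa} gives $d\kappa/dx\ge\kappa/x\ge\delta_n^2x/2$ and $\kappa\le2\delta_n^2\log n$. Hence $d\bar q_{ik}/dx\ge x\exp\{-3(\log n)^{1/3}\}$. Since $W_{ik}$ has a bounded density,
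\begin{equation}\label{eq:anti}
\sup_{u\in\mathbb R}\mathbb P(|\bar q_{ik}-u|\le\alpha)\le\alpha^{1/3}.
\end{equation}

Now take $i<k$ such that the pair is not mixed, or $k\ge m-1$. Then every edge of the path from $i$ to $k$ has an endpoint with label at most $k$. Consider the update of column $k$, in which $\bar\gamma_{k'}=1$. Let $j$ and $l$ be consecutive nodes on this path, with $l$ nearer to $k$ and $l\ne k$. One of the columns $j,l$ has already been updated, so $\bar c_{jl}=\bar q_{jl}$. By \eqref{eq:lead},
\[
\bar\gamma_j=U+\bar q_{jl}\,\bar\gamma_l\,\bar q_{lk},
\]
where neither $U$ nor $\bar\gamma_l$ depends on $\bar q_{lk}$. Indeed, by induction, each $\bar c_{uw}$ depends only on pairs within the segment from $u$ to $w$. Likewise $\bar\gamma_u$ depends only on pairs within the segment from $u$ to $k$, other than $\{u,k\}$ itself.

Conditioning on all the other variables and using \eqref{eq:anti}, we get $|\bar\gamma_j|\ge\alpha\bar q_{jl}|\bar\gamma_l|$ except with probability at most $\alpha^{1/3}$. Call the block \emph{regular} if all these inequalities hold and all its first-sweep values $\bar q_{uw}$ are at least $\alpha$. It is regular with probability at least $1-2m^2\alpha^{1/3}$. In a regular block $|\bar c_{ik}|\ge\alpha^{2m}$ at the end of the sweep. By \eqref{eq:err},
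\begin{equation}\label{eq:first}
|c_{ik}|\ge\rho^{0.05}\quad\text{after sweep 1, if $i<k$ is not mixed or $k\ge m-1$.}
\end{equation}

\step{iv}{The signal advances by one node per sweep on each side.}
Put $h_t=m-2t$, so that $h_T=2$. We claim that in a regular block, for $1\le t\le T$:
\begin{itemize}
\item[(A$_t$)] If $i<k\le h_t$ is a mixed pair, then $|g_i+s_{ik}|\le\tau/2$ in the update of column $k$ in sweep $t$.
\item[(B$_t$)] Every other pair has $|c_{ik}|\ge\rho^{0.05}-tm\rho^{0.8}$ at the end of sweep $t$.
\end{itemize}
Statement (B$_1$) follows from \eqref{eq:first}. We proceed by induction.

\emph{The weights.} Suppose that $t\ge1$ and that the claim holds up to $t$. Then in sweep $t+1$,
\begin{equation}\label{eq:weights}
\kappa_{ik}\ge1/\eta\ \text{ for the pairs in (B$_t$)},\qquad 1-\bar q_{ik}\le\rho^{0.9}\ \text{ for all pairs except the target.}
\end{equation}
For a pair in (B$_t$) both bounds follow from $|\omega^{(t)}_{ik}|\ge\rho^m$ and $\kappa(\omega)\ge n\omega^2/2$. A non-target pair in (A$_t$) has $s_{ik}\ge\eta-\nu$, so $|g_i|\ge\eta/2$ in sweep $t$. In that sweep $\bar q_{ik}\ge\alpha$, by regularity if $t=1$ and by the previous instance of \eqref{eq:weights} otherwise. Hence $|\omega^{(t)}_{ik}|\ge\alpha\eta/4$, and the next weight satisfies $\kappa_{ik}\ge\alpha^2/(32\rho)\ge\rho^{-0.9}$.

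\emph{Proof of} (A$_{t+1}$) \emph{for $0\le t<T$.} Write $h=h_t$. At the beginning of sweep $t+1$, every mixed entry with both labels at most $h$ is at most $3\eta$ in absolute value. This follows from Assumption~\ref{as:random} if $t=0$, and from (A$_t$) otherwise. Suppose it is still true just before the update of a column $k\le h-2$.

Let $Z$ be the set of nodes $i\le h$ of parity opposite to $k$, and let $g_*=\max_{i\in Z}|g_i|$. The neighbors of $k$ have the parity of $k$ and labels at most $h$. For $i\in Z$, split the sum $g_i+v_i=-\sum_lE_{il}(v_l+y_l)$ as follows.
\begin{itemize}
\item The terms with $l$ outside the block total at most $25p\eta^2$.
\item If $l\le h$ has the parity of $k$, then $|E_{il}|\le3\eta$ and $|v_l|+|y_l|\le32\rho$.
\item If $l\in Z$, then $|E_{il}|\le32\rho$ and $|v_l|+|y_l|\le2\eta+g_*$.
\item If $h<l\le m$, which requires $t\ge1$, then $|E_{il}|\le32\rho$ and $|v_l|\le2\eta$. By \eqref{eq:weights}, $|y_l|=|\beta_l|/\kappa_{lk}\le\eta$.
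\end{itemize}
Therefore
\[
|g_i+v_i|\le25p\eta^2+32m\rho(3\eta+g_*),\qquad i\in Z.
\]
Since $|v_i|\le\eta+\nu$, this first gives $g_*\le2\eta$. By \eqref{eq:orders} it then gives $|g_i+v_i|\le\tau/2$. The new entries are at most $2\eta/s_{kk}\le3\eta$ in absolute value, so the argument passes to the next column. This proves (A$_{t+1}$).

\emph{Proof of} (B$_{t+1}$) \emph{for $1\le t<T$.} No pair $\{l,k\}$ in the sum in \eqref{eq:lead} is the target, because $l$ is an interior node of the path. So by \eqref{eq:weights}, each update of a non-target pair satisfies
\begin{equation}\label{eq:copy}
|c_{ik}^{\rm new}-c_{ik'}|\le\rho^{0.8}.
\end{equation}
Suppose that $\{i,k\}$ is in (B$_t$), or that $k\ge h-1$. Then $\{i,k\}$ is not the target, as $h\ge4$. We check that either $k'=i$ or $\{i,k'\}$ is in (B$_t$). If $i$ and $k$ have the same parity, so does $k'$. If $i>h$, there is nothing to prove. In the remaining case the pair is mixed and $k\ge h-1$. Then $k'$ is $k+2$ or one of $m-1,m$, so $k'>h$.

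By \eqref{eq:copy}, the lower bound on $|c_{ik}|$ over the pairs in (B$_t$) falls by at most $\rho^{0.8}$ per column. The updates of columns $h-1$ and $h$ extend this bound to all pairs that contain one of these nodes. This proves (B$_{t+1}$), and the claim follows.

\step{v}{The target is lost.}
Call a block \emph{good} if it is regular in all $M$ runs and $|s_{12}|\le\tau/2$. Variables $1$ and $2$ of a block are independent, so given the first of them, $s_{12}\sim\mathcal N(0,s_{11}/n)$. The events $|s_{12}|\le\tau/2$ thus have probability at least $c(\log n)^{-1/2}$, and they are independent across blocks. The expected number of blocks that are irregular in some run is at most
\[
2GMm^2\alpha^{1/3}=o\{G(\log n)^{-1/2}\}.
\]
By the Chebyshev and Markov inequalities, with probability tending to one there are at least $cG(\log n)^{-1/2}/2$ good blocks.

In a good block, (A$_t$) gives $|y_1|\le|g_1|\le\tau$ in the update of column $2$ for all $t\le T$. In particular $|\omega_{12}^{(t)}|\le2\tau$ for $1\le t\le T$. Put $\chi_t=\tau|\omega^{(t)}_{12}|/(2\zeta)$, so that $\chi_1\le1/4$. As long as $t<T$ and $|\omega_{12}^{(t)}|>\zeta$, Lemma~\ref{lem:kappa} gives
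\[
|\omega_{12}^{(t+1)}|\le\tau\kappa(\omega_{12}^{(t)})\le\tau(\omega_{12}^{(t)})^2/(2\zeta),\qquad\text{that is,}\qquad \chi_{t+1}\le\chi_t^2 .
\]
If this continued up to time $T$, we would have $\chi_T\le2^{-2^T}\le1/n$, and so $|\omega_{12}^{(T)}|\le4\zeta^{1/2}/n\le\zeta$. Hence $|\omega_{12}^{(t)}|\le\zeta$ for some $t\le T$. From then on Lemma~\ref{lem:kappa}(c), with $Y=1$, shows that the entry is at least halved in each sweep.

Since $2\tau\le n^{-1/2}$, this and \eqref{eq:true} prove (a) for a large enough $C$. The lower bound in (b) follows from (a), because each lost pair contributes at least $2(\lambda_n-n^{-1/2})^2\ge\lambda_n^2$. The upper bound follows from $\|\hat\Om-\Om_0\|_{(1,1)}=o(1)$, a consequence of \eqref{eq:B}. \qed

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

We draw $\Om_0$ at random, independently of the start. It suffices to prove the probability bound on average over this draw. Put
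\[
G=\lfloor p/6\rfloor,\quad \rho=\min\Big\{0.004,\frac{1-\varepsilon_0^{-1}}3\Big\},\quad
\theta=\frac{p}{n^{1/2}\log^2n},\quad r=100\nu,\quad \mu=\frac{\zeta}{8\theta}.
\]
Then $\theta+pr=o(1)$, $r=o(\theta)$, and $\mu/r\asymp(\log n)^{1/2}/p$.

\step{i}{The true matrix.}
For $l\le2G$ write $l^*=l+2G$. Let $j\mapsto k(j)$ be a uniformly random bijection from $\{1,\dots,G\}$ to $\{G+1,\dots,2G\}$. Let $\Sig^\circ$ have unit diagonal. For each $j$, with $k=k(j)$, give it the entries $-\rho,-\rho,-\theta$ on the three consecutive edges of the path $j,j^*,k^*,k$. All its other entries are zero.

Let $\bm\xi$ be uniform on $[-r,r]^G$, and put
\[
\bm L=\bI+\sum_{j\le G}\xi_j\bm e_j\bm e_{k(j)}^\top,\qquad \Sig_0=\bm L\Sig^\circ\bm L^\top .
\]
Up to a permutation, $\Om_0$ has diagonal blocks of size at most four, and it lies in $\mathcal U(\varepsilon_0,p)$. As in \eqref{eq:true},
\[
\omega_{0,jk(j)}\ge\rho^2\theta-O(r)\ge\rho^2\theta/2 .
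\]
We may write $\bS=\bm L\bS^\circ\bm L^\top$, where $\bS^\circ$ is a sample covariance matrix for $\Sig^\circ$ and is independent of $\bm\xi$. We work on the event $\|\bS^\circ-\Sig^\circ\|_\infty\le\nu$.

\step{ii}{The first sweep as a function of $\bm\xi$.}
Let $f_j(\bm\xi)$ be the value of $g_j$ in the first update of column $k(j)$. Allow $\bm\xi$ to be complex with $\|\bm\xi\|_\infty\le2r$. The first $2G$ updates use only the first $2G$ columns of $\bS$, which do not contain the entries $(j^*,k(j)^*)$. So Lemma~\ref{lem:major} applies to them with
\[
\bH=|\Om^{(0)}-\bI|+\rho\bm P_*+5r\bJ,
\]
where $\bm P_*$ is the adjacency matrix of the pairs $\{l,l^*\}$. Each $f_j$ is holomorphic. Since $\|\bH\|_{(1,1)}\le0.015$, we have $\|\bB\|_{(1,1)}\le0.04$ and $\|\bm\Gamma\|_{(1,1)}\le1/12$.

The matrix $\bm\Gamma$ does not depend on the bijection, so $\mathbb E\,\Gamma_{j,k(j)^*}\le1/G$. Let $R$ be the set of $j\le G$ with $\theta\,\Gamma_{j,k(j)^*}\le\nu$. As $\theta/(G\nu)\to0$, Markov's inequality gives $\#R\ge G/2$ with probability tending to one.

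In column $k=k(j)$ we have $|v_j-\xi_j|\le2\nu$ and $|v_{k^*}|\le\theta+\nu$, and all other coordinates of $\bm v$ are at most $2\nu$ in modulus. Hence, for $j\in R$,
\[
|f_j(\bm\xi)+\xi_j|\le2\nu+\theta\,\Gamma_{jk^*}+(2r+2\nu)/12\le r/4 .
\]
By Cauchy's estimate, $f_j(\bm\xi)+\xi_j$ is $1/4$-Lipschitz on $[-r,r]^G$ for the maximum norm.

\step{iii}{Some entry lands near zero.}
Condition on everything except $\bm\xi$, and let $A_j=\{|f_j|\le\mu\}$ for $j\in R$. With the other coordinates fixed, $f_j$ has a zero in $|\xi_j|\le r/4$ and is $5/4$-Lipschitz. So $\mathbb P(A_j)\ge4\mu/(5r)$.

For distinct $j,l\in R$, fix all coordinates except $\xi_j$ and $\xi_l$. Any two points of $A_j\cap A_l$ are then within $8\mu/3$ of each other in the maximum norm. So $\mathbb P(A_j\cap A_l)\le\{4\mu/(3r)\}^2$. Since $G\mu/r\to\infty$, the second moment inequality gives
\[
\mathbb P\Big(\bigcup_{j\in R}A_j\Big)\ge\frac9{25}-o(1).
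\]

\step{iv}{That entry is lost.}
On $A_j$, with $k=k(j)$, we have $|\omega_{jk}^{(1)}|\le2\mu=\zeta/(4\theta)$. Apply Lemma~\ref{lem:major} to all sweeps, now with $\bH=|\Om^{(0)}-\bI|+|\bS-\bI|$. In every update of column $k$ it gives $|y_j|\le|g_j|\le2\|\bm v\|_\infty\le4\theta$. Lemma~\ref{lem:kappa}(c), with $Y=4\theta$, then shows that $|\omega^{(t)}_{jk}|\le\zeta/(4\theta)=o(\theta)$ for all $t\ge1$.

Thus $\inf_{t\ge1}\|\Om^{(t)}-\Om_0\|_2^2\ge\rho^4\theta^2/16$ with probability at least $9/25-o(1)>1/3$. \qed

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}

Work on the event that the start satisfies the hypotheses and $\|\bS-\Sig_0\|_\infty\le\nu$. Let $F$ be the set of pairs at which the start is non-zero. All other off-diagonal entries remain zero. For a positive definite $\Om$ supported on $F$ and the diagonal, $\bm\Delta=\Om-\Om_0$ has $O(p+s)$ non-zero entries. Hence $|\tr\{(\bS-\Sig_0)\bm\Delta\}|\le C\epsilon_n\|\bm\Delta\|_2$.

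The function $\tr(\Sig_0\bm\Delta)-\log\det(\bI+\Sig_0\bm\Delta)$ is convex, and is of exact order $\|\bm\Delta\|_2^2$ near zero. As in \citet{rothman08}, it follows that
\begin{equation}\label{eq:lik}
\begin{gathered}
\ell(\Om_0)-\ell(\Om)\ge cn\min(\|\bm\Delta\|_2^2,\|\bm\Delta\|_2)-Cn\epsilon_n\|\bm\Delta\|_2,\\
\ell(\Om^{(0)})\ge\ell(\Om_0)-Cn\epsilon_n^2 .
\end{gathered}
\end{equation}
So it suffices to show that, after every column update,
\begin{equation}\label{eq:goal}
\ell(\Om)\ge\ell(\Om^{(0)})-3\,\#F\log n .
\end{equation}
The usual ascent property does not give this, because the penalty is unbounded below. We argue by induction on the updates. Suppose that \eqref{eq:goal} has held so far. By \eqref{eq:lik}, all matrices so far are within $o(1)$ of $\Om_0$, and all residuals so far are at most one in absolute value.

Call $e\in F$ \emph{live} in sweep $t$ if $|\omega_e^{(t-1)}|>\zeta$, and \emph{dead} otherwise. By Lemma~\ref{lem:kappa}(c), a dead entry stays dead and is at least halved in each sweep. In sweep $t$ put
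\[
w_e=n/(2\kappa_e),\qquad \Psi_t(\Om)=\ell(\Om)-\sum_{e\ \rm live}w_e\omega_e^2 .
\]
Compare the update of column $k$ with the candidate that only sets the dead entries of that column to zero. Near $\Om_0$ we have $|\partial\ell/\partial\omega_e|\le n$. Hence the update lowers $\Psi_t$ by at most $n\sum|\omega_e|$, where the sum is over the dead entries of the column before the update. Over all updates, including the next one, these losses total at most $4n\zeta\,\#F\le\#F$.

Apart from these losses, the change in $\ell$ is at least the sum, over sweeps and live pairs, of the terms $w_e(\omega_{e,\rm new}^2-\omega_{e,\rm old}^2)$. Here ``old'' refers to the beginning of the sweep, and ``new'' to its end or to the present moment. Each term is at least $-1$, since $\kappa(\omega)\ge n\omega^2/2$. Each is also at least $\pen_a(\omega_{e,\rm new})-\pen_a(\omega_{e,\rm old})$, since $\pen_a$ is a concave function of $\omega^2$ with derivative $n/\{2\kappa(\omega)\}$.

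For each pair that is initially live, use the first bound for its last live sweep and the second bound for the earlier ones. Because $0<\pen_a'(\omega)\le2/\omega$ for $\omega>0$, its total contribution is at least
\[
\pen_a(\zeta)-\pen_a(\omega_e^{(0)})-1\ge-2\log(2\varepsilon_0/\zeta)-1\ge1-3\log n .
\]
This proves \eqref{eq:goal} for the next update. \qed

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Notation}\label{sec:notation}

For a matrix $\bm A$, the norms $\|\bm A\|_2$, $\|\bm A\|_\infty$ and $\|\bm A\|_{(1,1)}$ are the Frobenius norm, the largest absolute entry and the largest absolute column sum. For symmetric matrices the last is also the largest absolute row sum. We write $|\bm A|$ for the matrix of absolute values, and inequalities between matrices or vectors are entrywise. The subscript $-k$ deletes the index $k$. The matrix $\bJ$ has all entries equal to one, and $\bm e_j$ is the $j$th coordinate vector. The positive constants $c$ and $C$ do not depend on $n$ or $a$, and may change from line to line.

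\section{Auxiliary Lemmas}\label{sec:aux}

The first lemma is Lemma~A.3 of \citet{bickel08}, combined with a union bound.

\begin{lemma}\label{lem:noise}
There is $C_0=C_0(\varepsilon_0)$ such that $\mathbb P\{\|\bS-\Sig_0\|_\infty>C_0(\log n/n)^{1/2}\}\to0$, uniformly over $p\le n$ and over $\Sig_0$ with largest eigenvalue at most $\varepsilon_0$.
\end{lemma}

\begin{lemma}\label{lem:kappa}
Let $\zeta=(4n\log n)^{-1}$. For large $n$ and all $a\in(0,1]$:
\begin{enumerate}
\item[(a)] $\kappa$ is even, and $\kappa(\omega)/\omega$ is non-decreasing on $(0,\infty)$.
\item[(b)] $n\omega^2/2\le\kappa(\omega)\le|\omega|\max(|\omega|,\zeta)/(2\zeta)$.
\item[(c)] Let $0<Y\le1$ and $|\omega^{(t-1)}_{ik}|\le\zeta/Y$. If $|y_i|\le Y$ in the update of column $k$ in sweep $t$, then $|\beta_i|\le|\omega^{(t-1)}_{ik}|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=a/\omega^2$. Part (a) is the concavity of the penalty, stated as Lemma~4.8 in \citet{sagar21}. To verify it, note that the derivative of $\kappa(\omega)/\omega$ has the sign of $(1+3/x)\log(1+x)-2$. This is positive because $\log(1+x)\ge2x/(2+x)$.

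For (b), use $1\le(1+1/x)\log(1+x)\le1+\log(1+x)$. When $|\omega|\ge\zeta$, the last expression is at most $4\log n$, so $\kappa(\omega)\le\omega^2/(2\zeta)$. When $|\omega|<\zeta$, part (a) gives $\kappa(\omega)\le|\omega|\kappa(\zeta)/\zeta\le|\omega|/2$. Part (c) follows from (b) and $\beta_i=\kappa_{ik}y_i$.
\end{proof}

\begin{lemma}\label{lem:major}
Let $\bH\ge\bm0$ be symmetric with $\|\bH\|_{(1,1)}\le1/32$, and define by power series
\[
\bB=\tfrac14\{\bI-(\bI-16\bH)^{1/2}\},\qquad \bm\Gamma=2\bB(\bI-\bB)^{-1}.
\]
Then $2\bH\le\bB\le2\sum_{j\ge1}16^{j-1}\bH^j$. Suppose that $|\Om-\bI|\le\bB$ before an update of column $k$, and that the $k$th column of $|\bS-\bI|$ is bounded by that of $\bH$. Then, for arbitrary weights $\kappa_{ik}\ge0$,
\[
|\bm g+\bm v|\le\bm\Gamma_{-k,-k}|\bm v|,\qquad |\bm v|+|\bm g|\le\bB_{-k,k},
\]
and $|\Om-\bI|\le\bB$ after the update. The same holds for complex symmetric $\bS$ and $\Om$ if the update is defined by \eqref{eq:g}, and the update is then holomorphic in their entries.
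\end{lemma}

\begin{proof}
The coefficient of $\bH^j$ in $\bB$ is $2^{2j-1}$ times the $(j-1)$th Catalan number, which gives the first assertion. In particular $\|\bB\|_{(1,1)}\le1/8$. Also $\bB=2\bH+2\bB^2$.

Since $s_{kk}$ has positive real part, $|q_{ik}|\le1$ and $|1-q_{ik}|\le1$. So the linear equation for $\bm g$ in \eqref{eq:g} is a contraction, and its unique solution is holomorphic in the entries. Extend vectors by a zero in coordinate $k$. From \eqref{eq:g},
\[
|\bm g+\bm v|\le\bB(|\bm v|+|\bm g|)\le2\bB|\bm v|+\bB|\bm g+\bm v|.
\]
Therefore $|\bm g+\bm v|\le\bm\Gamma|\bm v|$ and $|\bm g|\le(\bI-\bB)^{-1}(\bI+\bB)|\bm v|$. Now
\[
(\bI+\bB)\bH\le\bH+\bB^2/2=(\bI-\bB)\bB/2,
\]
so both $|\bm g|$ and $|\bm v|$ are bounded by half the $k$th column of $\bB$. Finally, $|s_{kk}|\ge1/2$ gives $|\bm\beta|\le2|\bm g|\le\bB_{-k,k}$ and
\[
|\omega_{kk}-1|\le2H_{kk}+2(\bB^2)_{kk}=B_{kk}.\qedhere
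\]
\end{proof}

\section{Proof of Corollary~\ref{cor:main}}\label{sec:cor}

The penalty enters Appendix~\ref{app:main} only through the smoothness of $\kappa$ away from zero and Lemma~\ref{lem:kappa}. The horseshoe density is a scale mixture of Laplace densities \citep{sagar22}. It is therefore log-convex on $(0,\infty)$, which is part (a) of that lemma.

The density is proportional to $\phi(x)=e^xE_1(x)$ at $x=\omega^2/(2a)$, where $E_1$ is the exponential integral. Hence $\omega\,\pen_a'(\omega)=2\{1/\phi(x)-x\}$. The classical bounds $(1+x)^{-1}<\phi(x)<\log(1+1/x)$ \citep[5.1.19--20]{abramowitz64} give
\[
2\{1/\log(1+1/x)-x\}\le\omega\,\pen_a'(\omega)\le2 .
\]
The left side is continuous and positive, tends to one as $x\to\infty$, and is asymptotic to $2/\log(1/x)$ as $x\to0$. So it is at least $(2\log n)^{-1}$ for $x\ge\zeta^2/2$ and large $n$. Parts (b) and (c) follow as before.

For random orders, note that Lemmas~\ref{lem:kappa} and~\ref{lem:major} do not depend on the order of the updates. Steps (iii)--(v) need only that the nodes of the block are visited in increasing order in each of the first $T$ sweeps. This event has probability $(m!)^{-T}\ge\exp\{-C(\log\log n)^3\}$. It is independent across blocks, and independent of the data and the start. Add it to the definition of a good block. The expected number of good blocks is multiplied by this probability, and the number of irregular blocks remains negligible in comparison. The loss is absorbed in $\lambda_n$. \qed

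\end{document}
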